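\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\def\E{\mathbb E}\def\P{\mathbb P}\def\Q{\mathbb Q}\def\R{\mathbb R}
\def\Fc{\mathcal F}\def\Ac{\mathcal A}\def\Rc{\mathcal R}
\def\d{\mathrm d}\def\1{\mathbf 1}\def\e{\mathbf e}
\def\eps{\varepsilon}\def\cc{\mathfrak c}
\newcommand{\pr}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}
\title{Any way the wind blows: a sharp well-posedness criterion\\ for non-Markovian time-inconsistent drift control}
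\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study non-Markovian time-inconsistent drift control when preferences move with the current state or, more generally, at random. The action set is compact, the data are bounded and Lipschitz in the action, and the Hamiltonian has a non-degenerate maximum. Rewards are written as a pairing between a preference and an outcome, each in a Banach space, and the oscillation counts of the preference have all exponential moments. We prove that three statements are equivalent: the pairing has martingale cotype $2$; every such problem has an equilibrium; no such problem has two. The horizon is arbitrary, all history-dependent controls are allowed, and equilibria are tested by spike deviations at almost every time. As an application, suppose that the rewards are arbitrary functionals of the path and are H\"older functions of a reference point, namely the current state. The critical exponent is $1/2$ in dimension one and $1$ in every higher dimension. Above it there is exactly one equilibrium, and below it there may be none.
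\end{abstract}

\section{Introduction}

An agent is time-inconsistent when the criterion by which she ranks future plans changes as time goes by. Bellman's principle is then lost. Following Strotz \cite{St} and Pollak \cite{Po}, one treats her successive selves as players and looks for a plan from which none of them wishes to deviate. In continuous time this programme was set up by Ekeland and Lazrak \cite{EL}, Yong \cite{Yo}, and Bj\"ork, Khapko, and Murgoci \cite{BKM}.

Preferences may change with the calendar, as under non-exponential discounting. They may also change with the state. Possama\"i and Rodriguez Polo \cite{PR} study the second mechanism through the criterion
\begin{equation}\label{eq:intro}
J_t(\alpha)=\E^{\alpha}\bigg[\int_t^Tf(s,X_t,X_s,\alpha_s)\d s+\xi(X_t,X_T)\,\bigg|\,\Fc_t\bigg],
\end{equation}
in which the current value $X_t$ of a diffusion with controlled drift serves as a reference point.

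For Markovian models and feedback controls, equilibria can be studied through a non-local parabolic equation. Lei and Pun \cite{LP} prove its local well-posedness with state dependence, and its global well-posedness in the quasi-linear case. L\"u, Ma, and Wang \cite{LMW} obtain global well-posedness with controlled volatility, for smooth costs that depend on the initial time but not on the initial state. Relaxed equilibria are constructed in \cite{WYZZ}, and the convergence of discrete-time equilibria in a smooth elliptic setting is studied in \cite{De}. Parabolic estimates are not available once the coefficients, the rewards, or the competing controls depend on the path.

The non-Markovian theory was initiated by Hern\'andez and Possama\"i \cite{HP}, for preferences that depend on time. It leads to a family of backward stochastic differential equations (BSDEs), one for each value $y$ of the preference parameter, coupled through the \emph{diagonal} of their martingale integrands $Z^y$. Hamaguchi \cite[Example 2.4]{Ha} showed that such a diagonal need not make sense. The usual remedy is to differentiate in $y$, see \cite{Ha,HP2,HP,LP2}. In \cite{PR} the diagonal is $Z^{X_t}_t$; the authors differentiate twice and apply the It\^o--Kunita--Wentzell formula. They regard the non-Markovian case as out of reach of their setting \cite[Remark 5.1]{PR}. Moreover, their well-posedness result \cite[Theorem 3.12]{PR} requires the product of a martingale integrand and the optimal drift to be globally Lipschitz. This can only hold if the optimal drift does not react to the adjoint variables.

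This leaves a basic question. What must be asked of randomly moving preferences for consistent planning to have one, and only one, solution? We answer it for drift control with a compact action set, bounded data that are Lipschitz in the action, and a Hamiltonian with a non-degenerate maximum. Our contributions are the following.

\textit{$(i)$ Well-posedness without derivatives.} We write the reward of the self at time $t$ as a pairing $\pr{\Lambda_t}{\cdot}$ between a preference $\Lambda_t$ and an outcome, which lie in two Banach spaces. Suppose that the pairing has martingale cotype $2$, and that for each $\eps$ the number of $\eps$-oscillations of $\Lambda$ has all exponential moments. Then there is exactly one equilibrium among all adapted controls, on any horizon. It is characterised by a single vector-valued BSDE, and it is the limit of the equilibria of Strotz's games with finitely many selves (Theorems \ref{th:char} and \ref{th:wp}).

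\textit{$(ii)$ The criterion is exact.} Every pairing without martingale cotype $2$ carries a problem with no equilibrium and a problem with two (Theorem \ref{th:conv}). The assumption on oscillations cannot be weakened to any single exponential moment (Proposition \ref{pr:tame}).

\textit{$(iii)$ The criterion \eqref{eq:intro}.} If $f$, $\nabla_af$ and $\xi$ are H\"older in the running variables, then uniform continuity in the reference point suffices. The dynamics may be path-dependent and degenerate, and the reference point may be the whole past trajectory (Theorem \ref{th:finite}).

\textit{$(iv)$ A critical exponent.} If the rewards are arbitrary functionals of the path, the critical H\"older exponent in the reference state $X_t\in\R^n$ is $1/2$ for $n=1$ and $1$ for all $n\ge2$ (Theorem \ref{th:path}).

We do not treat controlled volatility or unbounded data, so the regulator of \cite[Section 4]{PR} is not covered. We also do not decide what happens at the critical exponent itself.

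Martingale cotype was introduced by Pisier \cite{Pi}; see Wenzel \cite{We} for its operator version, which is the one used here. Lemma \ref{le:dyadic} combines Pisier's renorming argument with Burkholder's good-$\lambda$ method \cite{Bu}. Cutting time at stopping times to make a BMO norm small is also a known device, see Delbaen and Tang \cite{DT}. Approximation by finitely many selves goes back to \cite{Po,Yo}.

Section \ref{se:model} sets up the problem and Section \ref{se:main} states the general results. Section \ref{se:state} applies them to state-dependent and time-dependent preferences. The longer proofs are in the appendices.

{\footnotesize\textbf{Notations:} We fix $T>0$. Processes are progressively measurable, and `a.e.' refers to $\d t\otimes\P$ unless a variable is named. We write $\E_\tau$ and $\P_\tau$ for conditioning on $\Fc_\tau$. The letter $C$ denotes a constant that may change from line to line and, unless otherwise stated, does not depend on the controls. For $\gamma\in(0,2)\setminus\{1\}$, $C^\gamma_b$ is the usual H\"older space of bounded functions on $\R^n$, with norm $\|\cdot\|_\gamma$. For $\gamma>1$, its elements have a bounded, $(\gamma-1)$-H\"older gradient. The first basis vector of $\R^d$ is $\e$.\par}

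\section{Time-inconsistent stochastic control}\label{se:model}

\subsection{Probabilistic setting}

Let $(\Omega,\Fc,(\Fc_t)_{t\ge0},\P)$ satisfy the usual conditions, with $\Fc_0$ trivial. It carries a $d$-dimensional Brownian motion $W$ with the predictable representation property. Let $A\subset\R^{d'}$ be compact, and let $\Ac$ be the set of all $A$-valued processes on $[0,T]$, identified when they agree a.e. The drift $b_t(a)$ is an $\R^d$-valued process for each $a\in A$, and for some constant $L$
\[
|b_t(a)|\le L,\qquad |b_t(a)-b_t(a')|\le L|a-a'|.
\]
We work in weak formulation. For $\alpha\in\Ac$, set $\d\P^\alpha/\d\P\coloneqq\mathcal E(\int b_s(\alpha_s)\cdot\d W_s)_T$. Then $W^\alpha\coloneqq W-\int_0^{\cdot\wedge T}b_s(\alpha_s)\d s$ is a $\P^\alpha$-Brownian motion with the representation property. The \emph{$\P^\alpha$-integrand} of $V\in L^2(\Fc_T,\P^\alpha)$ is the square-integrable process $z$ with $V=\E^\alpha[V]+\int_0^Tz_s\cdot\d W_s^\alpha$. Since $b$ is bounded, the Cauchy--Schwarz inequality gives, for $V\ge0$ and any stopping time $\tau$,
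\begin{equation}\label{eq:cs}
\E^\beta_\tau[V]\le C\,\E^\alpha_\tau[V^2]^{1/2},\qquad \alpha,\beta\in\Ac.
\end{equation}
Here $C$ depends only on $(L,T)$, and either measure may be replaced by $\P$.

\subsection{Target functional and game formulation}

The self at time $t<T$ has an $\Fc_T$-measurable terminal reward $\xi^t$ and a running reward process $(f^t_s(a))_{s\in[t,T]}$. She wishes to maximise
\[
J_t(\alpha)\coloneqq\E_t^\alpha\bigg[\int_t^Tf^t_s(\alpha_s)\d s+\xi^t\bigg].
\]
Write $\beta\otimes_u\alpha\coloneqq\beta\1_{[0,u)}+\alpha\1_{[u,T]}$, and view each $a\in A$ as a constant control.

\begin{definition}\label{de:eq}
A control $\alpha\in\Ac$ is an \emph{equilibrium} if, for Lebesgue-almost every $t$ and every $a\in A$,
\[
\ell^{-1}\big(J_t(a\otimes_{t+\ell}\alpha)-J_t(\alpha)\big)^+\longrightarrow0\quad\text{in probability, as }\ell\downarrow0.
\]
Given a grid $\pi=\{0=t_0<\dots<t_m=T\}$, it is a \emph{$\pi$-equilibrium} if $J_{t_l}(\beta\otimes_{t_{l+1}}\alpha)\le J_{t_l}(\alpha)$ for all $l<m$ and $\beta\in\Ac$.
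\end{definition}

\begin{remark}
The definitions in \cite{HP} and \cite[Definition 2.4]{PR} ask for a bound that is uniform in time, in $\omega$ and in the deviation. They are more demanding than Definition \ref{de:eq}, so our uniqueness and non-existence results apply to them. The equilibria that we construct satisfy \eqref{eq:strong} below, which is uniform in the deviation but not in $(t,\omega)$.
\end{remark}

\subsection{Functional spaces}

A \emph{pair} $(E,F)$ consists of two separable Banach spaces and a non-zero bilinear form with $|\pr\lambda x|\le\|\lambda\|\|x\|$ for $\lambda\in F$ and $x\in E$. Outcomes live in $E$ and preferences in $F$. We set $|x|_F\coloneqq\sup_{\|\lambda\|\le1}\pr\lambda x$.

\begin{definition}
The pair has \emph{martingale cotype $2$} if there is a finite $\cc$ such that
\begin{equation}\label{eq:cotype}
\sum_{k=1}^N\E\big[|M_k-M_{k-1}|_F^2\big]\le\cc^2\,\E\big[\|M_N\|^2\big]
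\end{equation}
for every finite square-integrable $E$-valued martingale $M$, on any probability space. The least such $\cc$ is the \emph{constant} of the pair.
\end{definition}

When $|\cdot|_F$ is the norm of $E$, this means that $E$ has an equivalent norm whose modulus of convexity is of power type $2$ \cite{Pi}. It holds for $(\ell^p,\ell^{p/(p-1)})$ if $1<p\le2$, and fails if $2<p<\infty$.

\begin{example}\label{ex:Lq}
Let $F$ be a closed subspace of a separable $L^q$ space, $2\le q<\infty$, and let $E=F^*$. Martingale differences in $L^q$ satisfy $\E\|\sum_kd_k\|^2\le(q-1)\sum_k\E\|d_k\|^2$, see \cite{Pin}. For an adapted sequence $(\lambda_k)$ in $F$ we therefore have
\[
\sum_k\E\pr{\lambda_k}{M_k-M_{k-1}}=\E\Big\langle\sum_k(\lambda_k-\E_{k-1}\lambda_k),M_N\Big\rangle\le2\sqrt{q-1}\,\Big(\sum_k\E\|\lambda_k\|^2\Big)^{1/2}\big(\E\|M_N\|^2\big)^{1/2}.
\]
Optimising over $(\lambda_k)$ shows that $(E,F)$ has martingale cotype $2$.
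\end{example}

The next lemma is our substitute for differentiation in the parameter. The supremum over preferences, hidden in the operator norm, sits inside both integrals.

\begin{lemma}\label{le:max}
Let $(E,F)$ have constant $\cc<\infty$, let $\alpha\in\Ac$, and let $\Gamma\in L^2(\Fc_T,\P^\alpha;E)$. There is a process $Z$ of bounded linear maps $F\to\R^d$ such that $Z\lambda$ is the $\P^\alpha$-integrand of $\pr\lambda\Gamma$ for each $\lambda\in F$. For every stopping time $\tau\le T$ and every bounded $\Fc_\tau$-measurable $\lambda$,
\begin{equation}\label{eq:max}
\E^\alpha_\tau\int_\tau^T\|Z_s\|^2\d s\le\cc^2\,\E^\alpha_\tau\|\Gamma\|^2,\qquad\pr\lambda{\Gamma-\E^\alpha_\tau\Gamma}=\int_\tau^TZ_s\lambda\cdot\d W_s^\alpha.
\end{equation}
We call $Z$ the $\P^\alpha$-integrand of $\Gamma$.
\end{lemma}

\begin{proof}
Let $M_t\coloneqq\E^\alpha_t\Gamma$, and let $z^\lambda$ be the integrand of $\pr\lambda\Gamma$. Fix a finite subset $G$ of the unit ball of $F$. If $\nu$ is a $G$-valued adapted step process on a deterministic grid $(t_k)$, then It\^o's isometry and \eqref{eq:cotype} give
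\[
\E^\alpha\int_0^T|z_s^{\nu_s}|^2\d s=\sum_k\E^\alpha\pr{\nu_{t_k}}{M_{t_{k+1}}-M_{t_k}}^2\le\cc^2\E^\alpha\|\Gamma\|^2.
\]
Any $G$-valued process is a limit in measure of such step processes. By Fatou's lemma, the same bound holds for $\E^\alpha\int_0^T\max_{\lambda\in G}|z^\lambda_s|^2\d s$. Let $G$ increase to the unit ball of a countable dense rational subspace of $F$. Off a null set, $\lambda\mapsto z^\lambda_s$ is linear and bounded on that subspace, and $Z_s$ is its extension to $F$. Applying the bound to $\1_B\Gamma$, for $B\in\Fc_\tau$, gives its conditional form. The identity in \eqref{eq:max} is clear for simple $\lambda$ and follows in general by approximation.
\end{proof}

We also need to measure how often preferences change.

\begin{definition}
A sequence of stopping times $0=\rho_0\le\rho_1\le\dots\le T$ is \emph{tame} if $K^j\,\P[\rho_j<T]\to0$ for every $K>0$. An adapted process $\theta$ in a separable metric space is \emph{tame} if, for each $\eps>0$, there is a tame sequence such that $\theta$ stays within distance $\eps$ of $\theta_{\rho_j}$ on each $[\rho_j,\rho_{j+1})$.
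\end{definition}

A sequence is tame exactly when $\#\{j:\rho_j<T\}$ has all exponential moments. Hence the common refinement of two tame sequences is tame. A tame process is right-continuous on $[0,T)$ and has at most countably many discontinuities.

\begin{lemma}\label{le:tame}
If $\P_{\rho_j}[\rho_{j+1}<T\wedge(\rho_j+\ell)]\le p(\ell)\le1$ for all $j$ and $\ell$, where $p(0+)=0$, then $(\rho_j)$ is tame.
\end{lemma}

\begin{proof}
On $\{\rho_j<T\}$, at least $j-T/\ell$ of the first $j$ steps are shorter than $\ell$. Thus $\P[\rho_j<T]\le2^jp(\ell)^{j-T/\ell}$ for $j>T/\ell$, and $\ell$ is arbitrary.
\end{proof}

\section{Main results}\label{se:main}

\subsection{An informal derivation}

Suppose that $\xi^t=\pr{\Lambda_t}\Xi$ and $f^t_s(a)=\pr{\Lambda_t}{\Phi_s(a)}$, and define the Hamiltonian of the current self by
\[
h_t(z,a)\coloneqq f^t_t(a)+b_t(a)\cdot z,\qquad H_t(z)\coloneqq\max_{a\in A}h_t(z,a).
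\]
The expected outcome $Y_t\coloneqq\E^\alpha_t[\Xi+\int_t^T\Phi_s(\alpha_s)\d s]$ records the continuation value of all selves at once. The self at time $s$ only looks at its component along $\Lambda_s$. We thus expect equilibria to be described by
\begin{equation}\label{eq:bsde}
\begin{cases}
\displaystyle\pr\lambda{Y_t}=\pr\lambda\Xi+\int_t^T\big(\pr\lambda{\Phi_s(\alpha_s)}+b_s(\alpha_s)\cdot Z_s\lambda\big)\d s-\int_t^TZ_s\lambda\cdot\d W_s,\quad\lambda\in F,\\[0.7em]
\alpha_s\in\operatorname{argmax}_{a\in A}h_s(Z_s\Lambda_s,a).
\end{cases}
\end{equation}
Lemma \ref{le:max} gives a meaning to the diagonal $Z_s\Lambda_s$, but the equation is not Lipschitz. Comparing two solutions produces the term $(b(\alpha)-b(\alpha'))\cdot Z\lambda$, where $Z$ is only known to be in BMO, with a norm that need not be small on short intervals. For $\lambda=\Lambda_s$, however, this term is controlled by optimality. We therefore freeze $\lambda$ at the start of each interval on which $\Lambda$ moves by at most $\eps$, and the remainder has BMO norm of order $\eps$. Each interval multiplies errors by a fixed constant, and tameness pays for the product of these constants.

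\subsection{Assumptions}

To handle unbounded state spaces, we allow the representation of the rewards to be renewed at stopping times.

\begin{assumption}[Representation on the pair $(E,F)$]\label{as:rep}
There are a constant $R$, a tame sequence $(S_i)$, and a tame $F$-valued process $\Lambda$ with $\|\Lambda\|\le R$. For each $i$ there are an $\Fc_T$-measurable $E$-valued variable $\Xi^i$, $E$-valued processes $\Phi^i(a)$, and a random variable $R_i$, such that

$(i)$ on $\{S_i\le t<S_{i+1}\}$, we have $\xi^t=\pr{\Lambda_t}{\Xi^i}$ and $f^t_s(a)=\pr{\Lambda_t}{\Phi^i_s(a)}$ for $s\in[t,T]$;

$(ii)$ $\|\Xi^i\|\le R_i$, $\|\Phi^i_s(a)\|\le R_i$, $\|\Phi^i_s(a)-\Phi^i_s(a')\|\le R_i|a-a'|$, and $\E_{S_{i+1}}[R_i^4]\le R^4$.
\end{assumption}

The simplest case is $S_1=T$ with bounded data. In general, conditioning on $\Fc_{S_{i+1}}$ shows that $\Phi^i_s$ is bounded by $R$ and $R$-Lipschitz for $s<S_{i+1}$.

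\begin{assumption}[Non-degenerate maximum]\label{as:gap}
There is $\kappa>0$ such that, for all $(t,\omega,z)$, some $a^\star_t(z)\in A$ satisfies $H_t(z)-h_t(z,a)\ge\kappa|a-a_t^\star(z)|^2$ for every $a\in A$.
\end{assumption}

This holds if $A$ is convex, $b$ is affine in $a$, and $f^t_t$ is uniformly strongly concave.

\subsection{Necessity and verification}

Let Assumption \ref{as:rep} hold on a pair with martingale cotype $2$. For $\alpha\in\Ac$, let $Z^{i,\alpha}$ be the $\P^\alpha$-integrand of $\Xi^i+\int_0^T\Phi^i_s(\alpha_s)\d s$, which is square-integrable by \eqref{eq:cs}. Put $Z^\alpha\coloneqq Z^{i,\alpha}$ on $[S_i,S_{i+1})$. The \emph{diagonal} and the \emph{regret} of $\alpha$ are
\[
\zeta^\alpha_t\coloneqq Z^\alpha_t\Lambda_t,\qquad\Rc(\alpha)\coloneqq\E\int_0^Tr_t^\alpha\,\d t,\quad\text{where}\quad r^\alpha_t\coloneqq H_t(\zeta^\alpha_t)-h_t(\zeta_t^\alpha,\alpha_t)\ge0.
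\]
When $S_1=T$, the condition $\Rc(\alpha)=0$ says that $\alpha$, its expected outcome $Y$, and $Z^\alpha$ solve \eqref{eq:bsde}.

\begin{theorem}[Characterisation]\label{th:char}
Let Assumption \ref{as:rep} hold on a pair with martingale cotype $2$. Then $\alpha\in\Ac$ is an equilibrium if and only if $\Rc(\alpha)=0$. In that case, for almost every $t$, there are random variables $\eps_t(\ell)$ that tend to $0$ almost surely as $\ell\downarrow0$ and satisfy
\begin{equation}\label{eq:strong}
J_t(\beta\otimes_{t+\ell}\alpha)\le J_t(\alpha)+\ell\,\eps_t(\ell),\qquad\beta\in\Ac.
\end{equation}
\end{theorem}

The proof is in Appendix \ref{ap:char}.

\subsection{Well-posedness}

\begin{theorem}[Well-posedness]\label{th:wp}
Let Assumption \ref{as:rep} hold on a pair with martingale cotype $2$, and let Assumption \ref{as:gap} hold. Then

$(i)$ there is exactly one equilibrium $\alpha^\star\in\Ac$;

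$(ii)$ if $\Rc(\alpha^n)\to0$, then $\alpha^n\to\alpha^\star$ in $L^2(\d t\otimes\P)$;

$(iii)$ every grid $\pi$ has a $\pi$-equilibrium, and any choice of these converges to $\alpha^\star$ in $L^2(\d t\otimes\P)$ as the mesh tends to $0$.
\end{theorem}

The proof is in Appendix \ref{ap:wp}.

\subsection{The converse}

Call a problem \emph{basic} on $(E,F)$ if $A$ is the closed unit ball of $\R^d$, $b_t(a)=a$, $f^t_t(a)=-|a|^2/2$, and Assumption \ref{as:rep} holds with $S_1=T$ and $R_0$ constant. Assumption \ref{as:gap} then holds with $\kappa=1/2$.

\begin{theorem}[Exact criterion]\label{th:conv}
For any pair $(E,F)$, any $d\ge1$ and any $T>0$, the following are equivalent:

$(i)$ the pair has martingale cotype $2$;

$(ii)$ every basic problem on $(E,F)$ has at least one equilibrium;

$(iii)$ every basic problem on $(E,F)$ has at most one equilibrium.
\end{theorem}

Tameness is needed as well, even when there are almost surely finitely many different preferences.

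\begin{proposition}\label{pr:tame}
For each $K>1$ there is a problem with two equilibria that satisfies the hypotheses of Theorem \ref{th:wp}, with $E=F=\R$, except that the tameness of $(S_i)$ is replaced by $\P[S_i<T]\le K^{1-i}$.
\end{proposition}

Both results are proved in Appendix \ref{ap:conv}.

\section{An application: state-dependent preferences}\label{se:state}

Let $\mu$ and $\sigma$ be arbitrary bounded processes with values in $\R^n$ and $\R^{n\times d}$, and define the state by
\[
X_t\coloneqq x_0+\int_0^t\mu_s\d s+\int_0^t\sigma_s\d W_s=x_0+\int_0^t\big(\mu_s+\sigma_sb_s(\alpha_s)\big)\d s+\int_0^t\sigma_s\d W^\alpha_s.
\]
Lemma \ref{le:tame} applies to the successive times at which $X$ moves by $\eps$. Hence $X$ is tame, and so is $(t,X_{\cdot\wedge t})$ for the uniform distance.

\subsection{Rewards that depend on the future through the state}

Let $\theta$ be a tame process in a separable metric space $\Theta$, and let
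\[
f^t_s(a)=f(s,\theta_t,X_s,a),\qquad\xi^t=\xi(\theta_t,X_T),
\]
for deterministic functions $f(s,y,x,a)$ on $\R\times\Theta\times\R^n\times\R^{d'}$ and $\xi(y,x)$ on $\Theta\times\R^n$. The choice $\theta=X$ gives \eqref{eq:intro}.

\begin{theorem}\label{th:finite}
Suppose that $f$, $\nabla_af$ and $\xi$ are bounded, that they are $\gamma$-H\"older in $(s,x,a)$ for some $\gamma\in(0,1)$, uniformly in $y$, and that they are uniformly continuous in $y$, uniformly in $(s,x,a)$. Under Assumption \ref{as:gap}, the conclusions of Theorems \ref{th:char} and \ref{th:wp} hold.
\end{theorem}

\begin{proof}
We take the utility function itself as the preference, and a Dirac mass as the outcome. Let $m\coloneqq1+n+d'$ and $w(u)\coloneqq(1+|u|)^{-m-1}$. Fix $0<\varsigma<\varsigma'<\gamma$ and $q>(m+1)/\varsigma$. Let $G$ be the space of functions on $\R^m$ with finite norm
\[
\|g\|_G^q\coloneqq\int|g(u)|^qw(u)\d u+\iint_{|u-v|\le1}\frac{|g(u)-g(v)|^q}{|u-v|^{m+\varsigma q}}w(u)\d u\d v.
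\]
On a ball, $W^{\varsigma,q}$ embeds in $C^{\varsigma-m/q}$ \cite[Theorem 8.2]{DPV}. So the $C^{\varsigma-m/q}$-norm of $g$ on the ball of centre $u$ and radius $1/2$ is at most $C(1+|u|)\|g\|_G$. Conversely, if $|g|\le\eps$ and $g$ has $\gamma$-H\"older constant at most $C$, then $|g(u)-g(v)|\le C\eps^{1-\varsigma'/\gamma}|u-v|^{\varsigma'}$. This gives
\begin{equation}\label{eq:interp}
\|g\|_G\le C\big(\eps+\eps^{1-\varsigma'/\gamma}\big).
\end{equation}
Let $F$ be the space of couples $(g,\tilde g)$ such that $g$, $\tilde g$ and the components of $\nabla_ag$ belong to $G$, with the $\ell^q$-sum of these norms. It is isometric to a closed subspace of a separable $L^q$ space. With $E\coloneqq F^*$, Example \ref{ex:Lq} applies.

Let $(S_i)$ be the successive times at which $X$ moves by $1$, capped at $T$. On $[S_i,S_{i+1})$ set
\[
\Lambda_t\coloneqq\big((s,x,a)\mapsto f(s,\theta_t,X_{S_i}+x,a),\ (s,x,a)\mapsto\xi(\theta_t,X_{S_i}+x)\big).
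\]
By \eqref{eq:interp}, this is a bounded and uniformly continuous function of $(\theta_t,X_{S_i})$, so $\Lambda$ is tame. Let $\Xi^i$ be evaluation of $\tilde g$ at $(0,X_T-X_{S_i},0)$. Let $\Phi_s^i(a)$ be evaluation of $g$ at $(s,X_s-X_{S_i},a)$ for $s\ge S_i$, and $0$ before. Evaluations are norm-continuous in the point, so these objects are measurable. Assumption \ref{as:rep} then holds with
\[
R_i\coloneqq C\Big(2+\sup_{s\in[S_{i+1},T]}|X_s-X_{S_{i+1}}|\Big).
\]
The Lipschitz bound in $a$ comes from the pointwise bound on $\nabla_ag$, and the moment bound from the Burkholder--Davis--Gundy inequality.
\end{proof}

\subsection{Path-dependent rewards and the critical exponent}

Now let $\xi^t=\xi(X_t)$ and $f^t_s(a)=f_s(X_t,a)$. Here $\xi(y)$ is any $\Fc_T$-measurable variable and $f(y,a)$ is any process, for each $y\in\R^n$ and $a\in A$. We say that the rewards are \emph{of class $\gamma$} if, as functions of $y$ and uniformly in $(s,\omega,a,a')$,
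\[
\|\xi\|_\gamma\le C,\qquad\|f_s(\cdot,a)\|_\gamma\le C,\qquad\|f_s(\cdot,a)-f_s(\cdot,a')\|_\gamma\le C|a-a'|.
\]

\begin{theorem}\label{th:path}
Let $\gamma_1\coloneqq1/2$ and $\gamma_n\coloneqq1$ for $n\ge2$. Let $\gamma\in(0,2)\setminus\{1\}$.

$(i)$ If $\gamma>\gamma_n$, the rewards are of class $\gamma$, and Assumption \ref{as:gap} holds, then the conclusions of Theorems \ref{th:char} and \ref{th:wp} hold.

$(ii)$ Let $\gamma<\gamma_n$, $d=n$, $X=x_0+W$, $b_t(a)=a$, and $f_s(y,a)=-|a|^2/2$, with $A$ the closed unit ball. There is a terminal reward of class $\gamma$ for which no equilibrium exists.
\end{theorem}

A Sobolev embedding in $y$ would ask for more than $n/2$ derivatives. The gain comes from representing the rewards only near the range of $X$, whose dimension is at most $2$.

\begin{proof}
Part $(ii)$ is proved in Appendix \ref{ap:state}. For $(i)$ we use compactly supported wavelets of class $C^2$ \cite[Chapters 3 and 6]{Me}. They provide functions $\psi_{j,m}$, $j\ge0$, and linear functionals $c_{j,m}$ with the following properties. We have $|\psi_{j,m}|\le C$ and $|\nabla\psi_{j,m}|\le C2^j$. For each $j$, a ball of radius $2^{-j}$ meets at most $C$ of the sets $\{\psi_{j,m}\ne0\}$. Every $g\in C_b^\gamma$ satisfies $g=\sum c_{j,m}(g)\psi_{j,m}$ pointwise, with $|c_{j,m}(g)|\le C2^{-j\gamma}\|g\|_\gamma$.

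Let $\delta\coloneqq(\gamma-\gamma_n)/2$, $E=F=\ell^2$, and $\Lambda_t\coloneqq(2^{-j\delta}\psi_{j,m}(X_t))_{j,m}$. This is a bounded and uniformly continuous function of $X_t$, so it is tame. Given $(S_i)$, let $\chi^i_{j,m}(s)$ be the indicator that $X$ visits $\{\psi_{j,m}\neq0\}$ during $[S_i,s]\cap[S_i,S_{i+1})$, and set
\[
\Xi^i\coloneqq\big(2^{j\delta}c_{j,m}(\xi)\chi^i_{j,m}(T)\big)_{j,m},\qquad\Phi^i_s(a)\coloneqq\big(2^{j\delta}c_{j,m}(f_s(\cdot,a))\chi^i_{j,m}(s)\big)_{j,m}.
\]
Write $V^i_j\coloneqq\sum_m\chi^i_{j,m}(T)$. Assumption \ref{as:rep} holds with $R_i$ constant, provided that $(S_i)$ is tame and
\begin{equation}\label{eq:visits}
\sum_{j\ge0}4^{-j(\gamma_n+\delta)}V_j^i\le C.
\end{equation}
If $n=1$, take the successive times at which $X$ moves by $1$. Then $V^i_j\le C2^j$, and \eqref{eq:visits} holds.

If $n\ge2$, let $N_j(t)$ be the number of successive moves of size $2^{-j}$ completed by $X$ in $[S_i,t]$, and define
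\[
\Psi_t\coloneqq\sum_j4^{-j(1+\delta)}N_j(t),\qquad S_{i+1}\coloneqq T\wedge\inf\{t\ge S_i:\Psi_t>1\}.
\]
We have $V^i_j\le C(1+\sup_{t<S_{i+1}}N_j(t))$, which gives \eqref{eq:visits}. Summing the squared increments of $X$ over the moves shows that $\E_{S_i}[N_j((S_i+\ell)\wedge T)]\le C4^j\ell$. By Markov's inequality, Lemma \ref{le:tame} applies with $p(\ell)=1\wedge C\ell$.
\end{proof}

\subsection{Time dependence as a particular case}

As in \cite[Section 5]{PR}, time can be treated as a state. Taking $n=1$, $\mu=1$ and $\sigma=0$ in Theorem \ref{th:path}$(i)$ covers path-dependent rewards $\xi(t)$ and $f_s(t,a)$ that depend on the initial time, as in \cite{HP}. Under our standing assumptions, H\"older continuity of any order above $1/2$ in $t$ thus replaces differentiability. Adding a clock to a general state $X$ covers joint dependence on $(t,X_t)$ whenever $\gamma>1$.

\appendix

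\section{Proof of the characterisation}\label{ap:char}

Fix $t$ and $\alpha$, and let $z^t$ be the $\P^\alpha$-integrand of $\xi^t+\int_t^Tf^t_s(\alpha_s)\d s$. By \eqref{eq:cs}, the integral of $z^t$ against $W^\beta$ is a $\P^\beta$-martingale for every $\beta\in\Ac$. Girsanov's theorem then gives the exact gain from a deviation:
\begin{equation}\label{eq:gain}
J_t(\beta\otimes_{t+\ell}\alpha)-J_t(\alpha)=\E^\beta_t\int_t^{t+\ell}\Big(f^t_s(\beta_s)-f^t_s(\alpha_s)+\big(b_s(\beta_s)-b_s(\alpha_s)\big)\cdot z^t_s\Big)\d s.
\end{equation}
This identity does not use the cotype assumption.

\begin{proof}[Proof of Theorem \ref{th:char}]
Define
\[
\Delta^i_s(\lambda,a)\coloneqq\pr\lambda{\Phi^i_s(a)-\Phi_s^i(\alpha_s)}+\big(b_s(a)-b_s(\alpha_s)\big)\cdot Z^{i,\alpha}_s\lambda.
\]
On $\Omega^i_t\coloneqq\{S_i\le t<S_{i+1}\}$, the integrand in \eqref{eq:gain} equals $\Delta^i_s(\Lambda_t,\beta_s)$, by \eqref{eq:max}. The map $\Delta^i_s(\cdot,a)$ is linear, with norm at most $K^i_s\coloneqq2R_i+2L\|Z^{i,\alpha}_s\|$, and $K^i\in L^2(\d s\otimes\P^\alpha)$. Let $\bar K^i_t\coloneqq\sup_{\ell\le T-t}\ell^{-1}\int_t^{t+\ell}K_s^i\d s$.

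By the Hardy--Littlewood inequality and Fubini's theorem, almost every $t$ has the following two properties. First, $\bar K^i_t\in L^2(\P^\alpha)$ for all $i$. Second, $t$ is almost surely a Lebesgue point of $s\mapsto\Delta^i_s(\Lambda_s,a)$, for all $i$ and all $a$ in a countable dense set $A_0\subset A$. Fix such a $t$.

\emph{Necessity.} Let $a\in A_0$. Since $\Lambda$ is right-continuous, $\ell^{-1}\int_t^{t+\ell}\Delta_s^i(\Lambda_t,a)\d s\to\Delta^i_t(\Lambda_t,a)$ almost surely, and these averages are dominated by $R\bar K^i_t$. The conditional density of $\P^a$ with respect to $\P^\alpha$ over $[t,t+\ell]$ tends to $1$, and its supremum over $\ell$ is square-integrable. Conditional dominated convergence in \eqref{eq:gain} gives, along any sequence $\ell\downarrow0$,
\[
\ell^{-1}\big(J_t(a\otimes_{t+\ell}\alpha)-J_t(\alpha)\big)\longrightarrow h_t(\zeta^\alpha_t,a)-h_t(\zeta^\alpha_t,\alpha_t)\quad\text{a.s.}
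\]
If $\alpha$ is an equilibrium, this limit is non-positive for all $a\in A_0$ and almost every $t$. Hence $r^\alpha=0$ a.e.

\emph{Verification.} If $\Rc(\alpha)=0$, then $\Delta^i_s(\Lambda_s,\cdot)\le0$ a.e.\ on $[S_i,S_{i+1})$. On $\Omega^i_t$ we thus have $\Delta_s^i(\Lambda_t,\beta_s)\le K^i_s\phi(\ell)$ for almost every $s\in[t,t+\ell)$, where
\[
\phi(\ell)\coloneqq\sup_{s\in[t,t+\ell)}\|\Lambda_s-\Lambda_t\|+R\1_{\{S_{i+1}<t+\ell\}}.
\]
This quantity is bounded and decreases to $0$ on $\Omega^i_t$. By \eqref{eq:gain} and \eqref{eq:cs}, inequality \eqref{eq:strong} holds with $\eps_t(\ell)\coloneqq C\,\E^\alpha_t[(\bar K^i_t\phi(\ell))^2]^{1/2}$ on $\Omega^i_t$.
\end{proof}

\section{Proof of the well-posedness theorem}\label{ap:wp}

Throughout this appendix $\alpha,\alpha'\in\Ac$ are arbitrary. We write $\Q\coloneqq\P^{\alpha'}$, $\delta\alpha\coloneqq\alpha-\alpha'$ and $\delta b\coloneqq b(\alpha)-b(\alpha')$. The norm of $L^2(\Q)$ is $\|\cdot\|_2$. For stopping times $\rho\le\rho'\le T$ we set $\|u\|_{\rho,\rho'}^2\coloneqq\E^\Q\int_\rho^{\rho'}\|u_s\|^2\d s$.

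\subsection{Changing the control}

We recall three BMO inequalities. Suppose that $u\ge0$ satisfies $\E^\Q_\tau\int_\tau^Tu_s^2\d s\le m^2$ for all stopping times $\tau$. For integers $p\ge1$, square-integrable $\Q$-martingales $N$, and processes $v$,
\begin{equation}\label{eq:bmo}
\E^\Q_\tau\Big(\int_\tau^Tu_s^2\d s\Big)^p\le p!\,m^{2p},\qquad\|Nu\|_{0,T}\le2m\|N_T\|_2,\qquad\Big\|\int_0^Tu_s|v_s|\d s\Big\|_2\le2m\|v\|_{0,T}.
\end{equation}
The first is the energy inequality \cite[Section 2.1]{Ka}. The second follows by integrating by parts against $\sup_{r\le s}N_r^2$ and using Doob's inequality. The third follows from the second by duality, since $\E^\Q[N_T\int u|v|\d s]=\E^\Q\int Nu|v|\d s$.

\begin{lemma}\label{le:change}
Let $(E,F)$ have constant $\cc<\infty$. Let $\Gamma,\Gamma'$ be bounded, $\Fc_{\rho'}$-measurable and $E$-valued, with $\|\Gamma\|\le m$. Let $Z$ be the $\P^\alpha$-integrand of $\Gamma$, and $Z'$ the $\Q$-integrand of $\Gamma'$. With $C$ depending only on $(L,T)$,
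\begin{gather}
\E^\Q_\tau\int_\tau^T\|Z_s\|^2\d s\le C\cc^2m^2\quad\text{for all $\tau$, and likewise under }\P,\label{eq:Zbmo}\\
\|Z-Z'\|_{\rho,\rho'}\le C(1+\cc)\big(m\|\delta\alpha\|_{\rho,\rho'}+\|\Gamma-\Gamma'\|_2\big).\label{eq:Zlip}
\end{gather}
\end{lemma}

\begin{proof}
Under $\P^\alpha$, the bound \eqref{eq:Zbmo} is \eqref{eq:max}. The energy inequality and \eqref{eq:cs} transfer it to $\Q$ and $\P$.

Let $D\coloneqq\mathcal E(\int\1_{[\rho,\rho')}\delta b\cdot\d W^{\alpha'})$. Since $D^2|\delta b|^2\le2L^2|\delta\alpha|^2+8L^2(D-1)^2$, It\^o's isometry and Gr\"onwall's lemma give
\begin{equation}\label{eq:density}
\|D_T-1\|_2=\|D\,\delta b\|_{\rho,\rho'}\le C\|\delta\alpha\|_{\rho,\rho'}.
\end{equation}
Put $M_t\coloneqq\E^\alpha_t\Gamma$. By Bayes' formula, $D_tM_t=\E^\Q_t[D_T\Gamma]$ for $t\ge\rho$. By the product rule, the $\Q$-integrand $\tilde Z$ of $D_T\Gamma-\Gamma'$ satisfies $\tilde Z\lambda=DZ\lambda+D\pr\lambda M\delta b-Z'\lambda$ on $[\rho,\rho')$. On this interval, therefore,
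\[
\|Z-Z'\|\le\|\tilde Z\|+|D-1|\,\|Z\|+mD|\delta b|.
\]
Bound the first term by \eqref{eq:max}, and the second by \eqref{eq:bmo} and \eqref{eq:Zbmo}. Then apply \eqref{eq:density} to all three.
\end{proof}

From now on the hypotheses of Theorem \ref{th:wp} are in force. We write $Z,\zeta,r$ for $Z^\alpha,\zeta^\alpha,r^\alpha$, and use primes for $\alpha'$.

Call $[\rho,\rho')$ a \emph{cell} if no $S_i$ lies in $(\rho,\rho')$. For a cell, let $(\Xi,\Phi,R_*)$ equal $(\Xi^i,\Phi^i,R_i)$ on $\{S_i\le\rho<S_{i+1}\}$ and vanish on $\{\rho=T\}$. Define
\[
\Gamma\coloneqq\E^\alpha_{\rho'}\Big[\Xi+\int_{\rho'}^T\Phi_s(\alpha_s)\d s\Big]+\int_\rho^{\rho'}\Phi_s(\alpha_s)\d s,
\]
and define $\Gamma'$ from $\alpha'$ in the same way. On the cell, their integrands are $Z$ and $Z'$. We have $\E_{\rho'}R_*^4\le R^4$, so $\E^\beta_{\rho'}R_*^2\le C$ for all $\beta$, by \eqref{eq:cs}. In particular, $\Gamma$ and $\Gamma'$ are bounded by a constant that does not depend on the cell.

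Let $D$ be the density process in \eqref{eq:density} for the interval $[\rho',T)$. The two conditional expectations in $\Gamma$ and $\Gamma'$ differ in norm by at most $C\,\E^\Q_{\rho'}[R_*(|D_T-1|+\int_{\rho'}^T|\delta\alpha_s|\d s)]$. The Cauchy--Schwarz inequality, \eqref{eq:density} and \eqref{eq:Zlip} then yield
\begin{equation}\label{eq:cell}
\|\Gamma-\Gamma'\|_2\le C\|\delta\alpha\|_{\rho',T}+C\Big\|\int_\rho^{\rho'}|\delta\alpha_s|\d s\Big\|_2,\qquad\|Z-Z'\|_{\rho,\rho'}\le C\|\delta\alpha\|_{\rho,T}.
\end{equation}
Applying \eqref{eq:Zbmo} and the energy inequality to the cells $[S_i,S_{i+1})$ also gives, for every integer $p\ge1$,
\begin{equation}\label{eq:moments}
\sup_{\alpha\in\Ac}\Big\|\int_0^T\|Z^\alpha_s\|^2\d s\Big\|_{L^p(\P)}\le C_p\sum_i\P[S_i<T]^{1/p}<\infty.
\end{equation}

\subsection{Controls with small regret are close}

\begin{proposition}\label{pr:stab}
For each $\eta>0$ there is $\eta'>0$ such that $\Rc(\alpha)+\Rc(\alpha')\le\eta'$ implies $\E\int_0^T|\delta\alpha_s|^2\d s\le\eta$.
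\end{proposition}

\begin{proof}
Let $\delta\zeta\coloneqq\zeta-\zeta'$ and $\mathfrak r\coloneqq\|\int_0^T(r_s+r_s')\d s\|_2$. Since $r\le C(1+\|Z\|)$, the variable $\int_0^Tr_s\d s$ has moments of all orders, bounded uniformly in $\alpha$ by \eqref{eq:moments}. Interpolation and \eqref{eq:cs} show that $\mathfrak r\to0$ uniformly as $\Rc(\alpha)+\Rc(\alpha')\to0$.

\emph{Step $1$: two pointwise inequalities.} Adding the inequalities of Assumption \ref{as:gap} at $z$ and $z'$ gives $2\kappa|a^\star(z)-a^\star(z')|\le L|z-z'|$. Also $\kappa|\alpha-a^\star(\zeta)|^2\le r$, and likewise for $\alpha'$. Hence
\begin{equation}\label{eq:p1}
|\delta\alpha|\le C\big(|\delta\zeta|+\sqrt{r+r'}\big).
\end{equation}
Next, $h(\zeta,\alpha)\ge h(\zeta,\alpha')-r$ gives $\delta b\cdot\zeta\ge-C|\delta\alpha|-r$. Symmetrically, $\delta b\cdot\zeta'\le C|\delta\alpha|+r'$. As $\delta b$ is bounded,
\begin{equation}\label{eq:p2}
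|\delta b\cdot\zeta|\le C\big(|\delta\alpha|+|\delta\zeta|\big)+r+r'.
\end{equation}
Note that the size of $\zeta$ does not appear on the right.

\emph{Step $2$: one cell.} Let $\eps\in(0,1)$. Let $[\rho,\rho')$ be a cell of length at most $\eps^2$ on which $\|\Lambda-\lambda\|\le\eps$, where $\lambda\coloneqq\Lambda_\rho$. Set
\[
v\coloneqq\|\delta\alpha\|_{\rho,T},\qquad v_+\coloneqq\|\delta\alpha\|_{\rho',T},\qquad w\coloneqq\|\delta\zeta\|_{\rho,\rho'}<\infty.
\]
The constants $C$ in this step depend neither on $\eps$ nor on the cell. Since $\d W^\alpha=\d W^{\alpha'}-\delta b\,\d t$, the variable
\[
V\coloneqq\pr\lambda{\Gamma-\Gamma'}+\int_\rho^{\rho'}\delta b_s\cdot\zeta_s\,\d s+\int_\rho^{\rho'}\delta b_s\cdot Z_s(\lambda-\Lambda_s)\d s
\]
satisfies $V-\E^\Q_\rho V=\int_\rho^{\rho'}(Z_s-Z_s')\lambda\cdot\d W_s^{\alpha'}$. We bound its three terms in $L^2(\Q)$. The first is at most $C(v_++\eps v)$, by \eqref{eq:cell}. The second is at most $C\eps(v+w)+\mathfrak r$, by \eqref{eq:p2}. The third is at most $C\eps v$, by \eqref{eq:Zbmo} and the last inequality in \eqref{eq:bmo}. Using \eqref{eq:cell} once more,
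\[
w\le\|(Z-Z')\lambda\|_{\rho,\rho'}+\eps\|Z-Z'\|_{\rho,\rho'}\le Cv_++C\eps(v+w)+\mathfrak r.
\]
On the other hand, $v\le v_++C(w+\sqrt{\mathfrak r})$ by \eqref{eq:p1}. We can thus fix $\eps$ small, depending only on the data, so that for some constant $K\ge1$
\begin{equation}\label{eq:rec}
v\le K\big(v_++\mathfrak r+\sqrt{\mathfrak r}\big).
\end{equation}

\emph{Step $3$: iteration.} Take the common refinement $(\rho_j)$ of $(S_i)$, of a tame sequence for $\Lambda$ at precision $\eps/2$, and of a grid of mesh $\eps^2$. It is tame, and Step $2$ applies to each $[\rho_j,\rho_{j+1})$. Since $A$ is bounded, \eqref{eq:cs} gives $\|\delta\alpha\|_{\rho_j,T}\le C\,\P[\rho_j<T]^{1/4}$. Iterating \eqref{eq:rec},
\[
\|\delta\alpha\|_{0,T}\le CK^j\,\P[\rho_j<T]^{1/4}+jK^j\big(\mathfrak r+\sqrt{\mathfrak r}\big),\qquad j\ge1.
\]
Choose first $j$ large and then $\mathfrak r$ small. Finally, $\E\int_0^T|\delta\alpha_s|^2\d s\le C\|\delta\alpha\|_{0,T}$ by \eqref{eq:cs}.
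\end{proof}

\subsection{Finitely many selves}

\begin{proof}[Proof of Theorem \ref{th:wp}]
By \eqref{eq:gain} and measurable selection, $\alpha$ is a $\pi$-equilibrium if and only if, for each $l$,
\begin{equation}\label{eq:pi}
\alpha_s\in\operatorname{argmax}_{a\in A}\big\{f^{t_l}_s(a)+b_s(a)\cdot z_s^{t_l}\big\}\quad\text{a.e.\ on }[t_l,t_{l+1}).
\end{equation}
We construct such a control backwards. Suppose that $\alpha$ is known after $t_{l+1}$. On $[t_l,t_{l+1}]$, consider the scalar BSDE with generator $\max_a\{f^{t_l}_s(a)+b_s(a)\cdot z\}$ and terminal value $\E^\alpha_{t_{l+1}}[\xi^{t_l}+\int_{t_{l+1}}^Tf_s^{t_l}(\alpha_s)\d s]$. Its generator is Lipschitz and its data are square-integrable, so it has a square-integrable solution \cite{EPQ}. Let $\alpha$ be a measurable maximiser along this solution. By Girsanov's theorem, the integrand of the solution is $z^{t_l}$, and \eqref{eq:pi} holds.

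Now let $\alpha$ be any $\pi$-equilibrium. For $s\in[t_l,t_{l+1})$, put
\[
\phi^\pi_s\coloneqq\|\Lambda_s-\Lambda_{t_l}\|+\1_{\{S_i\in(t_l,s]\text{ for some }i\}}.
\]
If $t_l$ and $s$ lie in the same $[S_i,S_{i+1})$, then \eqref{eq:pi} reads $\max_a\Delta_s^i(\Lambda_{t_l},a)=0$, while $r_s=\max_a\Delta^i_s(\Lambda_s,a)$. In all cases, therefore, $r_s\le C(1+\|Z_s\|)\phi_s^\pi$. The processes $\phi^\pi$ are uniformly bounded and tend to $0$ a.e.\ with the mesh. By \eqref{eq:moments}, $\Rc(\alpha)$ tends to $0$ with the mesh.

By Proposition \ref{pr:stab}, any sequence $(\alpha^n)$ with $\Rc(\alpha^n)\to0$ is Cauchy in $L^2(\d t\otimes\P)$. We have just seen that such sequences exist. Let $\alpha^\star\in\Ac$ be the limit of one of them. Applying \eqref{eq:cell} to the cells $[S_i,S_{i+1})$, with $\alpha'=\alpha^\star$, shows that $\zeta^{\alpha^n}\to\zeta^{\alpha^\star}$ in measure. Fatou's lemma gives $\Rc(\alpha^\star)=0$. All three assertions now follow from Theorem \ref{th:char} and Proposition \ref{pr:stab}.
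\end{proof}

\section{Proofs of the converse results}\label{ap:conv}

In this appendix $A$ is the closed unit ball of $\R^d$, $b_t(a)=a$, and $B\coloneqq\e\cdot W$.

\subsection{A mechanism for non-existence}

A probe is a very small reward that nevertheless gives almost every self a unit incentive in the direction $\e$.

\begin{definition}
A \emph{probe of size $\eta$} is a family $(\xi^t)_{t<T}$ of terminal rewards with $|\xi^t|\le\eta$, whose $\P^\alpha$-integrands $z^{t,\alpha}$ satisfy, for all $\alpha$, $t$ and $\ell$,
\[
|z_s^{t,\alpha}-\e|\le u_s^\alpha+g_s\phi_t(\ell)\quad\text{a.e.\ on }[t,(t+\ell)\wedge T).
\]
Here $\E^\alpha\int_0^T(u_s^\alpha)^2\d s\le\eta^2$ and $\E\int_0^Tg_s^2\d s<\infty$. The variables $\phi_t(\ell)\in[0,1]$ are measurable in $(t,\omega)$ and decrease almost surely to $0$ as $\ell\downarrow0$. Neither $g$ nor $\phi$ depends on $\alpha$.
\end{definition}

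\begin{lemma}\label{le:none}
Suppose that a probe $\xi_{j,\eta}$ of size $\eta$ is given for each $j\ge1$ and $\eta\in(0,1)$. There are $\eta_j\in(0,4^{-j}]$ such that the problem with $f^t_s(a)=-|a|^2/2$ and $\xi^t=\sum_j(-2)^j\xi^t_{j,\eta_j}$ has no equilibrium.
\end{lemma}

\begin{proof}
Write $\av_\ell u(t)\coloneqq\ell^{-1}\int_t^{(t+\ell)\wedge T}u_s\d s$. For any probe, the Hardy--Littlewood inequality and dominated convergence give $\int_0^T\|\phi_t(\ell)\av_\ell g(t)\|_{L^2(\P)}\d t\to0$ as $\ell\downarrow0$. Start from $\ell_0\coloneqq1$. Set inductively $\eta_j\coloneqq4^{-j}\ell_{j-1}$, and choose $\ell_j\le\ell_{j-1}/2$ so that
\begin{equation}\label{eq:lj}
\sum_{i\le j}2^i\int_0^T\big\|\phi^i_t(\ell_j)\av_{\ell_j}g^i(t)\big\|_{L^2(\P)}\d t\le1.
\end{equation}
Here the superscript $i$ refers to the probe $\xi_{i,\eta_i}$. Note that $\sum_{i>j}2^i\eta_i\le\ell_j$.

Fix $\alpha\in\Ac$ and $a\in A$. Let $z^0$ be the $\P^\alpha$-integrand of $-\frac12\int_0^T|\alpha_s|^2\d s$. Apply \eqref{eq:gain} to the running reward and the first $j$ probes, and bound the other probes by their sizes. For $t+\ell_j\le T$ we get
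\[
\frac{J_t(a\otimes_{t+\ell_j}\alpha)-J_t(\alpha)}{\ell_j}=\frac23\big((-2)^j-1\big)\,\e\cdot\E^a_t\big[a-\av_{\ell_j}\alpha(t)\big]+\mathrm{Err}_j(t),
\]
where
\[
|\mathrm{Err}_j(t)|\le3+2\,\E_t^a\Big[\av_{\ell_j}\Big(|z^0|+\sum_{i\le j}2^iu^{i,\alpha}\Big)(t)+\sum_{i\le j}2^i\phi^i_t(\ell_j)\av_{\ell_j}g^i(t)\Big].
\]
We have $\E^\alpha\E^a_t=\E^{\alpha\otimes_ta}$. By \eqref{eq:cs} and \eqref{eq:lj}, it follows that $\E^\alpha|\mathrm{Err}_j(t)|\le\psi_j(t)$ for functions with $\sup_j\int_0^T\psi_j(t)\d t<\infty$. Hence, for almost every $t$, $2^{-j}\mathrm{Err}_j(t)\to0$ in probability. By Lebesgue's differentiation theorem, also $\E^a_t[\av_{\ell_j}\alpha(t)]\to\alpha_t$ almost surely, for almost every $t$.

Multiply the difference quotient by $2^{-j}$. For $a=\e$, it tends to $\frac23(1-\e\cdot\alpha_t)$ along even $j$. For $a=-\e$, it tends to $\frac23(1+\e\cdot\alpha_t)$ along odd $j$. If $\alpha$ were an equilibrium, both limits would be non-positive. But their sum is $4/3$.
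\end{proof}

\subsection{Non-existence below the critical exponent}\label{ap:state}

\begin{proof}[Proof of Theorem \ref{th:path}$(ii)$]
By Lemma \ref{le:none}, it suffices to find, for each $\eta$, a probe $\xi^t=\xi(X_t)$ of size $\eta$ with $\|\xi\|_\gamma\le\eta$. Fix $\gamma'\in(\gamma,\gamma_n)$ and a smooth, compactly supported $\varphi\ge0$ with $\sum_{m\in\mathbb Z^n}\varphi(\cdot-m)^2=1$. For $\eps\in(0,1/2)$, let $\varphi_m(y)\coloneqq\varphi(y/\eps-m)$. Let $\tau_m$ be the first time at which $|\int_0^\cdot\varphi_m(X_s)\d B_s|=\eps^{\gamma'}$, capped at $T$, and set
\[
N_m\coloneqq\int_0^{\tau_m}\varphi_m(X_s)\d B_s,\qquad\xi(y)\coloneqq\sum_m\varphi_m(y)N_m.
\]
Then $\|\xi\|_\gamma\le C\eps^{\gamma'-\gamma}$, which tends to $0$ with $\eps$.

The $\P^\alpha$-integrand of $N_m$ is $\varphi_m(X_s)\1_{\{s<\tau_m\}}\e+z^m_s$, where $z^m$ is that of $\int_0^{\tau_m}\varphi_m(X_s)\e\cdot\alpha_s\d s$. Since $\sum_m\varphi_m^2=1$, the Cauchy--Schwarz inequality gives, for $s\ge t$,
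\[
|z^{t,\alpha}_s-\e|\le\Big(\sum_m|z_s^m|^2\Big)^{1/2}+\Big(\sum_m\varphi_m^2(X_s)\1_{\{s\ge\tau_m\}}\Big)^{1/2}+1\wedge\frac{C|X_s-X_t|}\eps.
\]
The last term provides $\phi$, with $g\equiv1$. Let $u^\alpha$ be the sum of the first two terms. For the first,
\[
\E^\alpha\int_0^T\sum_m|z_s^m|^2\d s\le\E^\alpha\sum_m\Big(\int_0^T\varphi_m(X_s)\d s\Big)^2\le\E^\alpha\int_0^T\!\!\int_0^T\1_{\{|X_s-X_{s'}|\le C\eps\}}\d s\d s'.
\]
This tends to $0$ with $\eps$, uniformly in $\alpha$ by \eqref{eq:cs}.

For the second, we have $\sum_m\P[\tau_m<T]\le\eps^{-2\gamma'}\sum_m\E N_m^2\le T\eps^{-2\gamma'}$. From any starting point, the expected time that Brownian motion spends in the support of $\varphi_m$ before $T$ is at most
\[
C\int_0^T\big(1\wedge\eps^ns^{-n/2}\big)\d s\le C\eps^{2\gamma_n}\log(1/\eps).
\]
The strong Markov property then yields
\[
\E\int_0^T\sum_m\varphi_m^2(X_s)\1_{\{s\ge\tau_m\}}\d s\le C\eps^{2(\gamma_n-\gamma')}\log(1/\eps)\longrightarrow0.
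\]
The time integral is bounded by $T$, so by \eqref{eq:cs} its $\P^\alpha$-expectation also tends to $0$, uniformly in $\alpha$. It remains to take $\eps$ small.
\end{proof}

\subsection{Pairs without martingale cotype $2$}

A \emph{dyadic martingale} is a finite sum $M_k=\sum_{i\le k}\epsilon_ix_i$, $k\le N$. Here the $\epsilon_i$ are independent fair signs, and $x_i\in E$ is a function of $\epsilon_1,\dots,\epsilon_{i-1}$. We set $\Sigma_k^2\coloneqq\sum_{i\le k}|x_i|_F^2$, $\Sigma\coloneqq\Sigma_N$, and $M^*\coloneqq\max_k\|M_k\|$.

\begin{lemma}\label{le:dyadic}
If a pair has constant $\cc\in(128,\infty)$, it carries a dyadic martingale with $M^*\le1$, with all $|x_i|_F>0$, and with $\P[\Sigma>\cc/128]>1/8$.
\end{lemma}

\begin{proof}
The positivity of the $|x_i|_F$ can be arranged afterwards, by a small perturbation and a rescaling. Let $c\coloneqq\cc/128>1$, and suppose that $\P[\Sigma>c]\le1/8$ whenever $M^*\le1$.

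Take any dyadic martingale and $t>0$, and put $t'\coloneqq t/(4c)$. Let $\tau$ be the first $k$ with $\Sigma_k>t$, and let $\nu$ be the first $k$ with $\|M_k\|>t'$ or $\|x_{k+1}\|>2t'$. On $\{\tau<\nu\}$, given the signs up to $\tau$, the sequence $M_{(\tau+k)\wedge\nu}-M_\tau$ is a dyadic martingale bounded by $4t'=t/c$. On $\{\Sigma>2t,\ M^*\le t'\}$ we have $\nu=\infty$ and $\Sigma^2-\Sigma_\tau^2>3t^2-4t'^2>t^2$. Therefore
\[
\P[\Sigma>2t]\le\tfrac18\P[\Sigma>t]+\P[M^*>t/(4c)].
\]
Integrating against $2t\,\d t$ and using Doob's inequality gives $\E\Sigma^2\le512c^2\E\|M_N\|^2$. Hence $\E\Sigma^2\le K\E\|x+M_N\|^2$ for all $x\in E$, with $K\coloneqq2048c^2$.

Let $U(x)$ be the infimum of $\E[K\|x+M_N\|^2-\Sigma^2]$ over all dyadic martingales. Then $0\le U(x)\le K\|x\|^2$. Adding a first step $\pm y/2$ to two such martingales shows that
\[
U(x+y)+U(x)\ge2U(x+y/2)+\tfrac12|y|_F^2.
\]
In particular, $U$ is convex and continuous. For any square-integrable martingale $M$, take $x=M_{k-1}$ and $y=M_k-M_{k-1}$. Jensen's inequality gives $\E U(M_k)\ge\E U(M_{k-1})+\frac12\E|M_k-M_{k-1}|_F^2$. Summing over $k$, we find $\cc^2\le2K=\cc^2/4$, a contradiction.
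\end{proof}

Now let $(E,F)$ fail to have martingale cotype $2$. Let $E'\subset E$ and $F'\subset F$ be closed subspaces of finite codimension, with bounded projections $P$ and $Q$ onto them. The form $\pr\lambda x-\pr{Q\lambda}{Px}$ has finite rank. So $|x|_F\le C|Px|_{F'}+\sum_l|x^*_l(x)|$ for finitely many functionals $x_l^*\in E^*$. Scalar martingales have orthogonal increments, and thus $(E',F')$ also fails \eqref{eq:cotype}. By approximation, it contains finite-dimensional pairs with arbitrarily large, necessarily finite, constants.

Fix $\bar\lambda,\bar x$ with $\pr{\bar\lambda}{\bar x}=1$, and let $F_0,E_0$ be their spans. Passing repeatedly to annihilators, we obtain finite-dimensional pairs $(E_j,F_j)$, with constants $\cc_j$, such that
\begin{equation}\label{eq:biorth}
\pr{F_i}{E_j}=0\quad\text{for }i\ne j,\qquad\cc_j>128\cdot4^j\quad\text{for }j\ge1.
\end{equation}

\begin{lemma}\label{le:blocks}
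Let $\eta\in(0,1)$, $0\le u<v\le T$, and let $I$ be an infinite set of positive integers with $\sum_{j\in I}2^{-j}\le\eta$. There is a partition of $[u,v)$ into stochastic intervals $[\tau_j,\tau_j')$, $j\in I$, and there are step processes $\lambda^j$ in $F_j$ and $x^j$ in $E_j$. They vanish off $[\tau_j,\tau'_j)$, take finitely many values, and have a bounded number of jumps. With $\Xi_j\coloneqq\int_0^Tx^j_s\d B_s$,

$(i)$ $\pr{\lambda^j_t}{x^j_t}=1$ on $[\tau_j,\tau'_j)$, $\|\lambda^j\|\le2^{-j}$, and $\|\Xi_j\|\le2^{-j}$;

$(ii)$ if $[u,v)=[0,T)$, then $\xi^t\coloneqq\sum_{j\in I}\pr{\lambda^j_t}{\Xi_j}$ is a probe of size $\eta$.
\end{lemma}

\begin{proof}
Fix $\delta\in(0,1]$. Run through $I$ in increasing order, starting at time $u$, and start each block when the previous one ends. In block $j$ we embed in $B$ the martingale $\sum\epsilon_kx_k$ given by Lemma \ref{le:dyadic} for $(E_j,F_j)$. Let $s_k\coloneqq|x_k|_{F_j}$, and choose $\lambda_k$ in the unit ball of $F_j$ with $\pr{\lambda_k}{x_k}=s_k$. Step $k$ lasts until $B$ has moved by $\delta s_k/\cc_j$, and $\epsilon_k$ is the sign of that move. During this step,
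\[
\lambda^j\coloneqq2^{-j}\lambda_k,\qquad x^j\coloneqq2^jx_k/s_k.
\]
The block ends with its last step or at time $v$, whichever comes first. During step $k$, the integral $\int x^j\d B$ lies on the segment with ends $2^j\delta\cc_j^{-1}(M_{k-1}\pm x_k)$. Thus
\begin{equation}\label{eq:size}
2^{-j}\cc_j\|\Xi_j\|\le\delta,
\end{equation}
which, with \eqref{eq:biorth}, gives $(i)$.

Without the cut-off at $v$, the block would last $(\delta/\cc_j)^2\sum_ks_k^2\chi_k$. The $\chi_k$ are independent Brownian exit times from $[-1,1]$, independent of the signs and of the past, with $\E\chi_k=1$ and $\E\chi_k^2=5/3$. By Lemma \ref{le:dyadic} and the Paley--Zygmund inequality, this duration is at least $\delta^2/(2\cdot128^2)$ with conditional probability at least $3/160$. So the blocks exhaust $[u,v)$, and $\sum_{j\in I}\P[\tau_j<v]<\infty$.

For $(ii)$, let $Z^{j,\alpha}$ be the $\P^\alpha$-integrand of $\Xi_j$ in the pair $(E_j,F_j)$. It vanishes after $\tau'_j$, and for the null control $Z^{j,0}\lambda=\pr\lambda{x^j}\e$. On $\{\tau_j\le t<\tau'_j\}$ we have $z^{t,\alpha}_s=Z_s^{j,\alpha}\lambda^j_t$ for $s\ge t$. The inequality defining a probe therefore holds with
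\[
u^\alpha\coloneqq\sum_{j\in I}2^{-j}\|Z^{j,\alpha}-Z^{j,0}\|\1_{[\tau_j,\tau'_j)},\qquad g\coloneqq1+\sum_{j\in I}2^{-j}\|Z^{j,0}\|,
\]
and with $\phi_t(\ell)$ the indicator that some step ends in $(t,t+\ell)$. By \eqref{eq:max} and \eqref{eq:size}, $\E\int_0^T(g_s-1)^2\d s\le\sum_j\P[\tau_j<T]<\infty$. Finally, apply \eqref{eq:Zlip} to the controls $0$ and $\alpha$, with $\Q=\P^\alpha$ and $\Gamma=\Gamma'=\Xi_j$. By \eqref{eq:size},
\[
\E^\alpha\int_0^T(u_s^\alpha)^2\d s\le C\delta^2\sum_{j\in I}\E^\alpha\int_{\tau_j}^{\tau_j'}|\alpha_s|^2\d s\le C\delta^2T,
\]
where $C$ depends only on $T$. It remains to choose $\delta$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:conv}]
Theorem \ref{th:wp} shows that $(i)$ implies $(ii)$ and $(iii)$. Suppose that $(i)$ fails. Take disjoint infinite sets $I_m$, $m\ge1$, of positive integers. We will apply Lemma \ref{le:blocks} once to a tail of each, and set
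\[
\Lambda\coloneqq\bar\lambda+\sum_j\lambda^j,\qquad\Xi^{(m)}\coloneqq\sum_{j\in I_m}\Xi_j,
\]
where unused indices contribute $0$. The process $\Lambda$ is bounded. It is tame, because it is a uniform limit of step processes with boundedly many jumps.

\emph{A problem with no equilibrium.} Use tails of $I_m$ to produce the $m$-th family of probes in Lemma \ref{le:none}. Set $\Xi\coloneqq\sum_m(-2)^m\Xi^{(m)}$ and $\Phi_s(a)\coloneqq-\frac12|a|^2\bar x$. Then $\|\Xi\|\le\sum_m2^m\eta_m\le1$, so the problem is basic. By \eqref{eq:biorth}, it is the problem of Lemma \ref{le:none}.

\emph{A problem with two equilibria.} Let $t_m\coloneqq T(1-2^{-m})$ and $\Delta t_m\coloneqq t_m-t_{m-1}$. Apply Lemma \ref{le:blocks}$(i)$ to a tail of $I_m$ on $[t_{m-1},t_m)$, with $\eta\le\Delta t_{m+1}$. In doing so, replace $B$ by the $\P^\e$-Brownian motion $\e\cdot W^\e$. Let $\Xi\coloneqq0$ and
\[
\Phi_s(a)\coloneqq-\tfrac12|a|^2\bar x+(\e\cdot a)\sum_{m\ge1}\frac{\Xi^{(m)}}{\Delta t_{m+1}}\1_{[t_m,t_{m+1})}(s).
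\]
By \eqref{eq:biorth}, a self $t\in[t_{m-1},t_m)$ has the running reward
\[
f^t_s(a)=-\tfrac12|a|^2+(\e\cdot a)\frac{\pr{\Lambda_t}{\Xi^{(m)}}}{\Delta t_{m+1}}\1_{[t_m,t_{m+1})}(s).
\]
The problem is therefore basic. Let $t+\ell\le t_m$. Against the control $\alpha\equiv0$, a deviation to $a$ gains $-\ell|a|^2/2$. So $0$ is an equilibrium.

Under $\alpha\equiv\e$, the total reward of this self is $\pr{\Lambda_t}{\Xi^{(m)}}-(T-t)/2$. If $j$ is the block containing $t$, its $\P^\e$-integrand after $t$ is $\pr{\lambda^j_t}{x^j_s}\e$. This equals $\e$ for $s$ close to $t$, and it is bounded by an $\Fc_t$-measurable variable. By \eqref{eq:gain},
\[
\ell^{-1}\big(J_t(a\otimes_{t+\ell}\e)-J_t(\e)\big)\longrightarrow\tfrac12(1-|a|^2)+\e\cdot(a-\e)=-\tfrac12|a-\e|^2.
\]
So the constant control $\e$ is a second equilibrium.
\end{proof}

\subsection{One exponential moment is not enough}

\begin{proof}[Proof of Proposition \ref{pr:tame}]
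Keep the times $t_m$ above, call $[t_{m-1},t_m)$ period $m$, and let $\Delta B_m\coloneqq B_{t_m}-B_{t_{m-1}}$. An odd period is a \emph{success} if $\Delta B_m/\sqrt{\Delta t_m}$ falls in a fixed set of standard Gaussian measure $p\coloneqq K^{-2}$. Let $N$ be the first odd period that is not a success. Set $S_i\coloneqq t_i$ for $i\le N$, and $S_i\coloneqq T$ otherwise. These are stopping times, and $\P[S_i<T]=p^{\lfloor i/2\rfloor}\le K^{1-i}$.

For even $m$, consider on period $m$ the classical problem with terminal reward $\sqrt{\Delta t_m}\sgn\Delta B_m$ and running reward $-|a|^2/2$. Let $\beta^m$ be its optimal control, which depends only on the increments of $W$ in that period, and let $k_m\coloneqq\E^{\beta^m}[\sgn\Delta B_m]$. With $c\coloneqq\frac12\wedge T^{-1/2}$, the constant control $c\e$ earns at least $(c-c^2)\Delta t_m/2$. Hence $k_m\ge c\sqrt{\Delta t_m}/4$.

For $t\in[S_i,S_{i+1})$, let $f^t_s(a)\coloneqq-\frac12|a|^2\1_{\{s<S_{i+1}\}}$. If $t$ lies in an even period $m<N$, let
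\[
\xi^t\coloneqq\frac{\sqrt{\Delta t_m}}{p\,k_{m+2}}\,\sgn(\Delta B_m)\sgn(\Delta B_{m+2}),
\]
and otherwise let $\xi^t\coloneqq0$. These rewards are uniformly bounded, so the stated hypotheses hold with $\Lambda\equiv1$.

Under the null control $\E_{t_m}[\sgn\Delta B_{m+2}]=0$, and no self gains from a short deviation. So $0$ is an equilibrium. Now let $\alpha$ equal $\beta^m$ in the even periods $m<N$, and $0$ elsewhere. For such $m$ we have $\E^\alpha_{t_m}[\sgn\Delta B_{m+2}]=p\,k_{m+2}$. A self in period $m$ then faces exactly the classical problem solved by $\beta^m$. The other selves have no terminal reward and play $0$. So $\alpha$ is an equilibrium, and it differs from $0$ because $k_2>0$.
\end{proof}

\end{document}
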